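# A Study of Annealing with Several Global Optima: When a Cooling Schedule Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao's study of GO-POLARS considers finite annealing chains whose proposal probabilities vary in time, stay bounded away from zero, and use a fixed weakly reversible graph. Its main theorem gives a strongly ergodic cooling schedule when the global optimum is unique. We determine exactly how far uniqueness can be relaxed for monotone schedules.

Suppose there are at least two optima. Then every such proposal sequence admits a strongly ergodic schedule if and only if all pairs of optima are separated by the same positive barrier, and this barrier is at least Hajek's critical depth. Even then, the schedule cannot in general be chosen without knowing future proposals, and no rate of forgetting can be guaranteed.

We also study two proposal matrices with positive diagonals that alternate in runs of length $t^\alpha$. Let $\theta\in(0,1)$ be the ratio of the lowest barrier between optima to the greatest depth of the landscape. For $\theta<\alpha<1/\theta$, some pair of matrices defeats every schedule. For $0<\alpha<\theta$ and for $\alpha>1/\theta$, every pair admits a schedule.

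# Chapter 1. Introduction

An annealing algorithm may converge in two senses. The probability of holding an optimal solution may tend to one. The chain may also be *strongly ergodic*, meaning that its law tends to a limit that does not depend on where or when it started.

Strong ergodicity is the classical conclusion for Simulated Annealing with a fixed reversible proposal matrix. In gradient-oriented methods such as GO-POLARS, the proposals may change from step to step. Gao [1, Theorem 3.19] states that a strongly ergodic cooling schedule still exists if the optimum is unique. That schedule is obtained by a Bolzano–Weierstrass sieve, and [1, Section 5.2] asks for bounds on the gaps in the sieve.

## 1.1 In pursuit of a limit

With several optima, the proposals can favour first one and then another. Cooling must be slow enough for the chain to forget its start, yet fast enough that it stops following these changes.

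Two numbers govern this conflict. Let $D$ be the lowest barrier between two optima. Let $\Delta\ge D$ be the greatest climb needed to get from a state to a prescribed optimum. We prove the following for monotone schedules, under the hypotheses of [1] but with at least two optima.

1. A strongly ergodic schedule exists for every proposal sequence if and only if $D=\Delta>0$ (Theorem 3.9).
2. No rule based on past and present proposals always finds one, and no function bounds the time needed to forget (Theorem 3.10).
3. Let $0<D<\Delta$, and let two matrices with positive diagonals alternate in runs of length $t^\alpha$, with $\alpha>0$. Apart from the two endpoints, which we leave open, some pair admits no schedule exactly when $D/\Delta<\alpha<\Delta/D$ (Theorem 4.6).

For example, take five states on an undirected path. With costs $0,1,0,1,0$, a schedule always exists. With costs $0,1,0,2,0$, there are two matrices that defeat every schedule when they alternate with $1/2<\alpha<2$. Both faster and slower alternation can be accommodated.

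## 1.2 Contents of this paper

Chapter 2 reviews earlier work. Chapter 3 classifies the landscapes and treats the gaps in the sieve. Chapter 4 finds the critical run lengths, and Chapter 5 concludes. A matrix estimate is proved in the Appendix.

# Chapter 2. Survey of Literature

## 2.1 Time-homogeneous proposals

Mitra, Romeo and Sangiovanni-Vincentelli [2] proved strong ergodicity for reversible proposals under slow logarithmic cooling. Hajek [3] found the exact condition for convergence to the optimal set under weak reversibility. The constant $\Delta$ is the spectral gap exponent of Holley and Stroock [4], and Chiang and Chow [5] studied the limiting law.

## 2.2 Time-inhomogeneous proposals

Anily and Federgruen [6] obtained strong ergodicity for more general temperature-dependent transition probabilities, under regularity conditions on that dependence. Faigle and Kern [7] bounded the quasi-stationary distributions when proposals are only bounded below. Gerber and Bornn [8] treated time-varying kernels in continuous space.

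Besides [1], the closest work is that of Tsitsiklis [9] and of Niemiro and Pokarowski [10]. They prescribe only the orders of magnitude of the transition probabilities, and describe convergent schedules and tail events respectively. That theory covers a unique optimum, and the estimates in Section 3.2 are of the same kind. Orders of magnitude do not determine how mass is divided among several optima. To our knowledge, whether a schedule can make this division converge has not been settled before.

Our drift functions combine Prim's ordering of vertices with geometric weights on nested sets, a device used for consensus systems by Hendrickx and Tsitsiklis [11]. The induction over depths in Proposition 3.4 is familiar from metastability theory [12].

# Chapter 3. Existence and Non-existence of Cooling Schedules

We first prove estimates that are uniform in the proposals. We then construct a schedule when $D=\Delta>0$, and give counterexamples in all other cases.

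## 3.1 Set-up

The elements of the algorithm are as follows.

1. A set $S$ of $n$ states, with costs $c_i$ normalized so that $\min c=0$. The optimal set is $S^*=\{i:c_i=0\}$.
2. A strongly connected directed graph $G$ on $S$, without loops. The *height* of an edge is $h(i,j)=\max(c_i,c_j)$.
3. Weak reversibility **(WR)**: every edge lies on a directed cycle containing no higher edge. Equivalently, the connected components of each sublevel set are strongly connected.
4. Stochastic proposal matrices $A(t)$, $t\ge1$, satisfying **(EC)**: for some $\varepsilon>0$, we have $a_{ij}(t)\ge\varepsilon$ on the edges of $G$, and all other off-diagonal entries vanish.
5. A *cooling schedule*: a positive non-increasing sequence $T_t\to0$. We write $\beta_t=1/T_t$.

The chain $(X_t)$ has transition probabilities
$$P_t(i,j)=a_{ij}(t)\,e^{-\beta_t(c_j-c_i)^+}\qquad(i\ne j),$$
with the remaining mass on the diagonal. Put $P(s,t)=P_s\cdots P_{t-1}$, and let $\mu_t$ denote the law of $X_t$. Distances between laws are measured in $\ell^1$.

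The chain is *strongly ergodic* if there is a law $q$ such that, for each $s$, every row of $P(s,t)$ tends to $q$. The coefficient $\tau_1(P)$ is half the greatest distance between two rows of $P$. For an interval of times $I$, write
$$\Gamma_w(I)=\sum_{t\in I}e^{-w\beta_t}.$$

Let $H(i,j)$ be the minimum, over paths from $i$ to $j$, of the greatest cost on the path. Put $H(i,R)=\min_{j\in R}H(i,j)$. By (WR), $H$ is symmetric. It also satisfies $H(i,k)\le\max\{H(i,j),H(j,k)\}$.

**Definition 3.1.** Set
$$D=\min_{x\ne y\in S^*}H(x,y),\qquad \Delta=\max_{i\in S,\ x\in S^*}\{H(i,x)-c_i\}.$$

Hajek's depth is $d^*=\max_i\{H(i,S^*)-c_i\}$, and $\Delta$ is the larger of $d^*$ and the highest barrier between optima. Thus $D=\Delta$ says that all barriers between optima are equal and are at least $d^*$.

We assume $|S^*|\ge2$ except in the remark after Corollary 3.5. Constants $C$ may change from line to line, but do not depend on time or temperature.

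## 3.2 Escape and return estimates

Put $K=1+2/\varepsilon$ and $\rho=(\varepsilon/2)K^{-n}$. Fix a non-empty proper subset $R$ of $S$.

Starting from $U_1=S\setminus R$, let $v_k$ be the tail of a lowest edge leaving $U_k$. Let $h_k$ be the height of that edge, and set $U_{k+1}=U_k\setminus\{v_k\}$. Continue until no states remain. By (WR), every edge entering $U_k$ also has height at least $h_k$.

Given numbers $b_1\le b_2\le\cdots$ with $b_k\ge h_k$, define
$$f_\beta=\sum_k K^{-k}e^{-\beta(b_k-h_k)}\mathbf 1_{U_k}.$$
This function takes values in $[0,1]$, vanishes on $R$, and is non-increasing in $\beta$.

**Proposition 3.2.** *Let $P$ be the transition matrix at inverse temperature $\beta$ for a proposal matrix $A$ on $G$. Suppose $a_{ij}\ge\varepsilon$ on all edges with tail outside $R$. Then*
$$(Pf_\beta-f_\beta)(v_k)\le-\rho\, e^{-\beta(b_k-c_{v_k})},$$
$$(Pf_\beta-f_\beta)(i)\le(1-a_{ii})\,e^{-\beta(b_1-c_i)}\qquad(i\in R).$$

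*Proof.* Consider $(P\mathbf 1_{U_l}-\mathbf 1_{U_l})(i)$. For $i\notin U_l$ it is at most $(1-a_{ii})e^{-\beta(h_l-c_i)}$, and summing over $l$ gives the second inequality.

For $i\in U_l$ it is non-positive, and for $i=v_l$ it is at most $-\varepsilon e^{-\beta(h_l-c_i)}$. The drift at $v_k$ is therefore at most
$$e^{-\beta(b_k-c_{v_k})}\Big(-\varepsilon K^{-k}+\sum_{l>k}K^{-l}\Big).$$
The bracket is at most $-\varepsilon K^{-k}/2\le-\rho$. □

We use two choices of the $b_k$.

**The escape function from $i$ at level $B$** has $R=\{i\}$ and $b_k=\max\{B,H(i,v_k)\}$. This choice is admissible because
$$H(i,v_k)=\max(h_1,\dots,h_k).$$
Indeed, every path from $v_k$ to $i$ leaves each of $U_1,\dots,U_k$, and following the selected edges gives one such path.

**The return function to $R$ at depth $w$** is defined when $H(j,R)\le c_j+w$ for all $j$. It has $b_k=w+\min_{U_k}c$. Here $b_k\ge h_k$, because a lowest path from the cheapest state of $U_k$ to $R$ must leave $U_k$. Its drift outside $R$ is at most $-\rho e^{-\beta w}$.

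**Proposition 3.3.** *Let the temperature be non-increasing, and let $X_s=i$.*

*(a) For $B>c_i$,*
$$\Pr\{H(i,X_u)\ge B\text{ for some }u\in[s,t]\}\le\rho^{-1}\,\Gamma_{B-c_i}([s,t)).$$

*(b) If $H(j,R)\le c_j+w$ for all $j$, the hitting time $\tau$ of $R$ satisfies $\mathbb E\,\Gamma_w([s,\tau))\le\rho^{-1}$.*

*Proof.* For the escape function, $f_{\beta_u}(X_u)-\Gamma_{B-c_i}([s,u))$ is a supermartingale starting at zero. If $H(i,v_k)\ge B$, the first $l$ with $h_l\ge B$ satisfies $l\le k$ and $b_l=h_l$. Hence $f_\beta(v_k)\ge K^{-n}\ge\rho$, and optional stopping gives (a).

For the return function, $f_{\beta_u}(X_u)+\rho\,\Gamma_w([s,u))$ is a supermartingale until $\tau$. This gives (b). □

**Proposition 3.4.** *Fix $\delta>0$, and let $\beta$ be large in terms of $\delta$, $\varepsilon$ and the landscape. Suppose $\beta_u\in[\beta,\beta+1]$ on $[s,t)$. If either $X_s\in S^*$ or $t-s\ge e^{\beta(\Delta+\delta)}$, then*
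$$\Pr(X_t=z)\le e^{-\beta(c_z-\delta)}\qquad\text{for all }z.$$

*Proof.* The variation in temperature can be absorbed into the proposals, at the cost of a fixed reduction in $\varepsilon$. So assume $\beta_u=\beta$. We first treat the case $X_s\in S^*$.

For $z\notin S^*$ put $d(z)=H(z,\{c<c_z\})-c_z$, and put $d=\infty$ on $S^*$. Let $p(z)$ be the greatest probability of visiting $z$ during an interval $I\subset[s,t]$ containing at most $e^{\beta d(z)}$ times. Choose $\zeta\in(0,\delta/(2n))$ smaller than every gap between distinct values of $d$.

Fix $z\notin S^*$, and put $w=d(z)$ and $R=\{d>w\}$. Any $j\notin R$ reaches a cheaper state at height at most $c_j+w$. Repeating this shows that $H(j,R)\le c_j+w$. We also claim that
$$H(i,z)\ge c_z+w\quad\text{and}\quad H(i,z)>c_i\qquad(i\in R).$$
For $c_i<c_z$ this follows from the definition of $d(z)$. For $c_i\ge c_z$ it follows from
$$c_z+w<c_i+d(i)\le\max\{H(i,z),c_z+w\}.$$

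Extend $I$ backwards by $\lceil e^{\beta(w+\zeta)}\rceil$ steps, stopping at $s$ if necessary, and call the result $I'$. By Proposition 3.3(b), each stretch of $\lceil2e^{\beta w}/\rho\rceil$ steps meets $R$ with conditional probability at least $1/2$. Also $X_s\in R$. So, except with probability $C\exp(-e^{\beta\zeta}/C)$, the chain visits $R$ in $I'$ no later than the start of $I$.

The first such visit is at $i$ with probability at most $p(i)$, since $|I'|\le e^{\beta d(i)}$. By Proposition 3.3(a) and the claim, a subsequent visit to $z$ within $I'$ has probability at most $Ce^{\beta\zeta}e^{-\beta(c_z-c_i)}$. Thus
$$p(z)e^{\beta c_z}\le1+Ce^{\beta\zeta}\max_{i\in R}p(i)e^{\beta c_i}.$$
Downward induction on $d$, starting from $S^*$, gives $p(z)e^{\beta c_z}\le(Ce^{\beta\zeta})^n\le e^{\beta\delta/2}$.

In the second case, the chain hits $S^*$ before time $t$ except with probability $C\exp(-e^{\beta\delta}/C)$. Apply the preceding bound from the hitting time. □

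**Corollary 3.5.** *Suppose $D>0$. At constant inverse temperature $\beta$, a chain with $X_s=x\in S^*$ satisfies*
$$\Pr(X_t\notin S^*)=o(1),\qquad \Pr(X_t\ne x)\le\rho^{-1}(t-s)e^{-\beta D}+o(1).$$
*The error terms vanish as $\beta\to\infty$, uniformly in $s$, $t$ and the proposals with the given $\varepsilon$.*

*Proof.* Combine Proposition 3.4 with Proposition 3.3(a) at level $D$. □

**Remark.** Propositions 3.2–3.4 hold for any number of optima. If the optimum is unique, they show that $T_t=\gamma/\log(t+1)$ with $\gamma>\Delta$ is strongly ergodic for every proposal sequence, and that $\tau_1(P(s,2s))\to0$. This recovers the conclusion of [1, Theorem 3.19] without a sieve. We do not use the proof in [1], which treats the quasi-stationary law as fixed while the temperature is held, although that law also depends on $A(t)$.

## 3.3 Existence of a Cooling Schedule when $D=\Delta$

We sieve twice. The first sieve makes long periods of constant temperature behave like one fixed matrix. The second makes the stationary laws of these matrices converge, while the motion within each period tends to zero.

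**Proposition 3.6.** *If $D=\Delta>0$, every proposal sequence satisfying (EC) admits a strongly ergodic cooling schedule whose limit is supported on $S^*$.*

*Proof.* **First sieve.** Fix $0<\lambda<\rho/2$. A *$\lambda$-epoch* is an interval $[s,t)$ run at the constant inverse temperature given by
$$(t-s)e^{-\beta D}=\lambda.$$
Let $M(s,t)$ be its transition matrix. By a diagonal argument there is an infinite set $J_\lambda$ of times along which the iterated limit
$$M_\lambda=\lim_{s\in J_\lambda}\ \lim_{t\in J_\lambda}M(s,t)$$
exists. For any given tolerance, we can therefore start at any sufficiently large element of $J_\lambda$ and lay out consecutive $\lambda$-epochs whose matrices are within that tolerance of $M_\lambda$. Each epoch can be taken arbitrarily long.

Fix $x\in S^*$ and an integer $r\ge2/(\rho\lambda)$. Take $r$ such epochs of increasing length. The temperature is non-increasing across them, and $\Gamma_\Delta=r\lambda$ because $\Delta=D$. By Proposition 3.3(b), the chain hits $x$ with probability at least $1/2$ from any start.

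By Corollary 3.5, a chain that is at $x$ during a sufficiently long epoch ends that epoch at $x$ with probability at least $1/2$. Passing to the limit gives
$$M_\lambda^r(i,x)\ge2^{-r-1}\qquad\text{for all }i.$$
Hence all rows of $M_\lambda^k$ converge to a law $q_\lambda$, with $q_\lambda M_\lambda=q_\lambda$. Corollary 3.5 also shows that $S^*$ is closed under $M_\lambda$, so $q_\lambda$ is supported on $S^*$.

**Second sieve.** Choose $\lambda_j\downarrow0$ so that $q_j=q_{\lambda_j}$ converges to some $q$. Write $M_j=M_{\lambda_j}$. Choose $k_j$ so that every row of $M_j^{k_j}$ is within $2^{-j}$ of $q_j$.

Stage $j$ of the schedule has two parts:

- $k_j$ regular $\lambda_j$-epochs, whose matrices are row by row within $2^{-j}/k_j$ of $M_j$;
- one linking $\lambda_j$-epoch, ending at an element of $J_{\lambda_{j+1}}$ large enough to begin stage $j+1$.

Use any constant temperature before stage 1. Make each epoch so long that its inverse temperature exceeds the previous one by at least 1. This defines a cooling schedule.

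**Convergence.** Start the chain anywhere, at any fixed time. For large $j$, its law after the regular epochs of stage $j$ is within $2^{1-j}$ of $q_j$.

By Corollary 3.5, any initial part of an epoch of stage $j$ moves $q_j$ by at most $2\lambda_j/\rho+o(1)=o(1)$. Stochastic matrices do not increase distances. The law after the linking epoch is therefore within $o(1)$ of $q_j$, and hence of $q_{j+1}$.

Since $q_{j+1}M_{j+1}=q_{j+1}$, the distance to $q_{j+1}$ at the ends of the regular epochs of stage $j+1$ grows by at most $2^{-j-1}$ in total. Inside each epoch it grows by a further $o(1)$ at most. Thus $\mu_t\to q$. □

## 3.4 Non-existence in the remaining cases

**Proposition 3.7.** *If $\Delta>0$, then*
$$\tau_1(P(s,t))\ge1-2\rho^{-1}\Gamma_\Delta([s,t)).\tag{3.1}$$
*For any $\Delta$, strong ergodicity with limit $q$ implies $\Gamma_\Delta([1,\infty))=\infty$ and $q(x)>0$ for all $x\in S^*$.*

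*Proof.* Let $\Delta>0$, let $i,x$ attain it, and put $B=H(i,x)$. The sets $\{j:H(i,j)<B\}$ and $\{j:H(x,j)<B\}$ are disjoint. Applying Proposition 3.3(a) from $i$ and from $x$ gives (3.1).

Under strong ergodicity, (3.1) shows that every tail of $\sum e^{-\Delta\beta_t}$ is at least $\rho/2$, so the series diverges. For $\Delta=0$ divergence is immediate.

For any $x\in S^*$, the return function to $\{x\}$ at depth $\Delta$ satisfies
$$\mathbb Ef_{\beta_{t+1}}(X_{t+1})\le\mathbb Ef_{\beta_t}(X_t)+e^{-\Delta\beta_t}\big[\mu_t(x)-\rho(1-\mu_t(x))\big].$$
If $q(x)=0$, these non-negative expectations would tend to $-\infty$. □

We now build the counterexample. Choose distinct optima $x,y$ with $H(x,y)=D$. Fix a proposal matrix $A$ on $G$ with positive diagonal and edge entries at least $\varepsilon_0$. Let $\rho_0$ be the value of $\rho$ for $\varepsilon_0$.

Obtain $A^x$ from $A$ by multiplying the off-diagonal entries of row $x$ by $\rho_0/2$ and moving the excess to the diagonal. Define $A^y$ likewise. Any sequence of these two matrices satisfies (EC). If $A$ is symmetric, both matrices are even strongly reversible.

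**Proposition 3.8.** *Let the proposals alternate between $A^x$ and $A^y$ on consecutive finite non-empty runs $I_0,I_1,\dots$. If a cooling schedule is strongly ergodic, then $\Gamma_D(I_k)\to0$ along the even indices or along the odd indices.*

*If in addition $0<D<\Delta$ and the lengths $\ell_k=|I_k|$ are non-decreasing, then*
$$\sum_k\ell_{k+1}\,\ell_k^{-\Delta/D}=\infty.\tag{3.2}$$

*Proof.* By symmetry assume $q(x)\le q(y)$. Proposition 3.7 gives $q(y)>0$.

Take the escape function from $x$ at level $D$, constructed with $\varepsilon_0$, and put $F_t=\mathbb Ef_{\beta_t}(X_t)$. Both $f_{\beta_t}$ and $\mu_t$ converge, so $F_t$ converges.

When $A(t)=A^x$, Proposition 3.2 bounds the drift by $(\rho_0/2)e^{-D\beta_t}$ at $x$, by $-\rho_0e^{-D\beta_t}$ at $y$, and by zero elsewhere. For all large such $t$,
$$F_t-F_{t+1}\ge\rho_0e^{-D\beta_t}\big(\mu_t(y)-\tfrac12\mu_t(x)\big)\ge\tfrac14\rho_0\,q(y)\,e^{-D\beta_t}.$$
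Summing over a run of $A^x$ proves the first assertion.

For large $k$ of that parity we have $\Gamma_D(I_k)\le1$. By monotonicity, $e^{-D\beta_t}\le1/\ell_k$ at all later times. Consequently
$$\Gamma_\Delta(I_{k+1})\le\ell_{k+1}\ell_k^{-\Delta/D},\qquad
\Gamma_\Delta(I_{k+2})\le\ell_k^{1-\Delta/D}\,\Gamma_D(I_{k+2})\le\ell_{k+1}\ell_k^{-\Delta/D}.$$
Sum over these $k$ and use Proposition 3.7. □

**Theorem 3.9.** *For a finite landscape satisfying (WR) with at least two global optima, the following are equivalent.*

*(i) Every proposal sequence satisfying (EC) admits a strongly ergodic cooling schedule.*

*(ii) $D=\Delta>0$.*

*Proof.* Proposition 3.6 shows that (ii) implies (i).

For the converse, alternate $A^x$ and $A^y$ with $\ell_k=2^k$. If $D=0$, then $\Gamma_D(I_k)\ge1$ for all $k$. If $0<D<\Delta$, the series in (3.2) converges. In either case Proposition 3.8 excludes every schedule. □

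## 3.5 Gaps in the sieve

The construction in Section 3.3 uses the entire future of the proposals and gives no bound on the epoch lengths. We show that every construction has limitations of this kind.

**Theorem 3.10.** *Suppose there are at least two optima, and consider proposal sequences taking only the values $A^x$ and $A^y$.*

*(a) For every integer function $g(s)>s$, there is a sequence for which every strongly ergodic cooling schedule has*
$$\limsup_{s\to\infty}\tau_1\big(P(s,g(s))\big)=1.$$

*(b) Every deterministic rule that produces a cooling schedule by choosing $T_t$ from the landscape and $A(1),\dots,A(t)$ fails to give strong ergodicity on some sequence.*

*Proof.* (a) Alternate on runs $I_k=[t_k,t_{k+1})$ with $t_{k+1}=g(t_k)$. If a schedule is strongly ergodic, Proposition 3.8 gives $\Gamma_\Delta(I_k)\le\Gamma_D(I_k)\to0$ along one parity. In particular $\Delta>0$, and (3.1) applies.

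(b) Keep the current matrix until $\Gamma_\Delta$ of the current run reaches 1, and then switch. If some run never ends, Proposition 3.7 excludes strong ergodicity. Otherwise every run has $\Gamma_D\ge1$, and Proposition 3.8 excludes it. □

In summary, a unique optimum allows one schedule to serve all proposal sequences. With several optima and $D=\Delta>0$, each sequence has a schedule, but no online rule or uniform rate is available. On every other landscape, some sequence has no schedule.

# Chapter 4. Alternating Proposals

We now ask which rates of alternation cause the failure. Assume $0<D<\Delta$ and put $\theta=D/\Delta$. For $\alpha>0$, set
$$t_0=1,\qquad \ell_k=\lceil t_k^\alpha\rceil,\qquad t_{k+1}=t_k+\ell_k,\qquad I_k=[t_k,t_{k+1}).$$
The proposal is $A_0$ on even runs and $A_1$ on odd runs. Both matrices have graph $G$ and positive diagonal.

## 4.1 Runs of intermediate length

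**Proposition 4.1.** *If $\theta<\alpha<1/\theta$, the pair $A^x,A^y$ admits no strongly ergodic cooling schedule.*

*Proof.* For $\alpha\le1$, the $k$th term of (3.2) is at most $C\sum_{t\in I_k}t^{-\alpha/\theta}$. For $\alpha>1$, it is at most $C\ell_k^{\alpha-1/\theta}$, and $\ell_k\ge2^k$. The series converges in both cases. □

## 4.2 Facts on time-homogeneous chains

We use three standard facts about an irreducible chain $P$ with stationary law $\pi$.

**(F1)** Suppose each edge $e$ with tail $i$ has probability within constant factors of $e^{-\beta(h(e)-c_i)}$, and lies on a cycle with no higher edge. Then $\pi_i$ is within constant factors of $e^{-\beta c_i}$ (compare [7]).

To see this, order the states by decreasing $\pi_ie^{\beta c_i}$. The lowest edges entering and leaving an initial segment have equal height. Equality of the two stationary flows then bounds the ratio of consecutive values.

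**(F2)** If the entries of $P$ are finite linear combinations of real exponentials in $\beta$, then $\pi$ converges as $\beta\to\infty$. Indeed, by Cramer's rule its entries are bounded ratios of such combinations.

**(F3)** For every function $g$,
$$\pi_iP(i,j)\,|g(j)-g(i)|\le\|(I-P)g\|_\infty.$$
Optional stopping gives $|g(j)-g(i)|\le\mathbb E_j\tau_i\,\|(I-P)g\|_\infty$, where $\tau_i$ is the time taken to hit $i$. The mean return time formula gives $\pi_iP(i,j)\,\mathbb E_j\tau_i\le1$.

The next estimate is proved in the Appendix.

**Proposition 4.2.** *Let $P$ be an $n\times n$ stochastic matrix with diagonal entries at least $a>0$, and let $\|P\|\le1$ in some operator norm. Put $Q=I-P$. Let $r>0$, and suppose no eigenvalue of $Q$ has modulus in $(r/4,4r)$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus below $r$. Then, with $C=C(n,a)$,*
$$\|\Pi\|\le C,\qquad\|Q\Pi\|\le Cr,\qquad\|P^s(I-\Pi)\|\le Ce^{-rs/C}.$$

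**Corollary 4.3.** *Without the assumption on the eigenvalues, $\|QP^s\|\le C(\log s)/s$ for $s\ge2$.*

*Proof.* Let $r_0=C(\log s)/s$, with $C$ from Proposition 4.2. One of $r_0,16r_0,\dots,16^nr_0$ satisfies the assumption. For that value, split $QP^s$ using $\Pi$ and $I-\Pi$. □

## 4.3 Long runs

**Proposition 4.4.** *If $\alpha>1/\theta$, every pair $A_0,A_1$ admits a strongly ergodic cooling schedule.*

*Proof.* Choose $\kappa\in(\Delta/\alpha,D)$. On $I_{2j}\cup I_{2j+1}$ use $\beta=\kappa^{-1}\log(1+\ell_{2j})$. Then
$$\ell_{2j}e^{-\beta D}\to0,\qquad \ell_{2j+1}\ge e^{\alpha\kappa\beta},\qquad\alpha\kappa>\Delta.$$

Let $P$ be the transition matrix for $A_1$ at $\beta$, with stationary law $\pi_\beta$. By (F1) and (F2), $\pi_\beta$ tends to a law $q$ on $S^*$.

Stop the chain at a fixed optimum. Proposition 3.3(b) then gives, for every $g$,
$$\max g-\min g\le Ce^{\beta\Delta}\|(I-P)g\|_\infty.\tag{4.1}$$
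By Corollary 4.3, the rows of $P^s$ are within $Ce^{\beta\Delta}(\log s)/s$ of $\pi_\beta$. The law at the end of each odd run is therefore $q+o(1)$, from any start.

By Corollary 3.5, it remains $q+o(1)$ during the next even run. During the odd run after that, its distance from the current $\pi_\beta$ cannot increase. Hence $\mu_t\to q$. □

## 4.4 Short runs

Here the chain averages over the two matrices. It need not behave as if it used their mean, because shallow wells reach equilibrium within a single run. We compare it instead with a chain that switches matrices at random.

**Proposition 4.5.** *If $0<\alpha<\theta$, every pair $A_0,A_1$ admits a strongly ergodic cooling schedule.*

*Proof.* **Step 1: the schedule.** Let $P_\sigma$ be the transition matrix for $A_\sigma$ at $\beta$. Each coefficient of the characteristic polynomial of $I-P_\sigma$ is either zero or of exact exponential order in $\beta$. At a non-zero root, the two largest terms of the polynomial have comparable moduli. So there is a finite set $E$ such that, for large $\beta$, every non-zero eigenvalue has modulus within constant factors of $e^{-\beta\xi}$ for some $\xi\in E$.

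Choose $\kappa\in(\alpha\Delta,D)\setminus E$, and use inverse temperature $\kappa^{-1}\log(1+\ell_k)$ on $I_k$. Fix $\delta>0$ with
$$2\delta<\min\{\kappa,\ D-\kappa,\ \kappa/\alpha-\Delta,\ \operatorname{dist}(\kappa,E)\}.$$

Start the chain anywhere at a fixed time. By Corollary 3.5 and $\kappa<D$, it suffices to show that along the run boundaries $\mu_t$ converges to a law on $S^*$ that is independent of the start.

Let $t$ be a large boundary. Let $\beta$ be the inverse temperature of the run ending there, and put $L=e^{\kappa\beta}$. Choose a boundary $s_0$ with
$$e^{\beta(\Delta+\delta)}\le t-s_0\le2e^{\beta(\Delta+\delta)}.$$
The time $t$ has order $e^{\kappa\beta/\alpha}$. So, during the last $3e^{\beta(\Delta+\delta)}$ steps, the run lengths are $L(1+O(e^{-\delta\beta}))$ and the inverse temperatures are $\beta+O(e^{-\delta\beta})$.

Write $\|\mu\|_*=\max_i|\mu(i)|e^{\beta c_i}$. Proposition 3.4, applied with $\beta-1$ and $\delta/3$, gives
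$$\|\mu_s\|_*\le e^{\delta\beta/2}\qquad(s_0\le s\le t).\tag{4.2}$$

**Step 2: the law within a run.** Consider a run $[a,b)\subset[s_0,t)$, with transition matrix $P'$ and stationary law $\pi'$. The matrix $P'$ is a contraction on row vectors in the norm $\max_i|\mu(i)|/\pi'_i$. By (F1), this norm is equivalent to $\|\cdot\|_*$.

Apply Proposition 4.2 with $r=e^{-2\delta\beta}/L$ and with $r=e^{2\delta\beta}/L$. By the choice of $\kappa$, both values are admissible and give the same projection $\Pi$. For $Le^{-\delta\beta}\le s\le2L$,
$$\|(P')^s-\Pi\|\le s\|(I-P')\Pi\|+\|(P')^s(I-\Pi)\|\le Ce^{-2\delta\beta}.$$
The earlier times form a fraction $O(e^{-\delta\beta})$ of the run. Together with (4.2), this gives
$$\Big\|\mu_b-\frac1L\sum_{s=a+1}^{b}\mu_s\Big\|_*\le Ce^{-\delta\beta/2}.\tag{4.3}$$

**Step 3: the comparison chain.** Define a homogeneous chain $\widehat P$ on $S\times\{0,1\}$. From $(i,\sigma)$, move the first coordinate by $P_\sigma$, and then flip $\sigma$ independently with probability $1/L$.

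Give $(i,\sigma)$ the cost $c_i$. Give an edge from $(i,\sigma)$ to $(j,\sigma')$ the height $\max(c_i,c_j)$, plus $\kappa$ if $\sigma'\ne\sigma$. Then (F1) and (F2) apply. The first marginal of the stationary law therefore tends to a law $q$ on $S^*$.

By (F1), (F3) and the positive diagonals, for every state $i$ and every edge $(i,j)$ of $G$,
$$e^{-\beta h(i,j)}|g(j,\sigma)-g(i,\sigma)|\le C\|(I-\widehat P)g\|_\infty,\tag{4.4}$$
$$e^{-\beta c_i}|g(i,1)-g(i,0)|\le CL\,\|(I-\widehat P)g\|_\infty.\tag{4.5}$$

Conditionally on the flips, the first coordinate is an annealing chain satisfying (EC). Stop it at a fixed optimum and apply (4.5) there. Since $L\le e^{\beta\Delta}$, this shows that (4.1) also holds for $\widehat P$.

Fix $x\in S^*$. For $s_0\le s\le t$, put
$$N_s=\lceil Le^{\delta\beta}\rceil+t-s,\qquad u_s=\widehat P^{\,N_s}\mathbf 1_{\{x\}\times\{0,1\}}.$$
Corollary 4.3 gives
$$\|(I-\widehat P)u_s\|_\infty\le\frac{C\beta}{N_s},\qquad
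\|(I-\widehat P)(u_s-u_b)\|_\infty\le\frac{CL\beta^2}{N_b^2}\quad(0\le b-s\le2L).\tag{4.6}$$
For the second bound, telescope $u_s-u_b$ and use $\|(I-\widehat P)^2\widehat P^N\|\le\|(I-\widehat P)\widehat P^{\lfloor N/2\rfloor}\|^2$.

Let $\sigma_s$ be the index of the matrix actually used at time $s$, and define
$$\Phi_s=\sum_i\mu_s(i)\,u_s(i,\sigma_s).$$
By (4.1) and (4.6), $u_{s_0}$ is within $o(1)$ of its stationary mean. Hence $\Phi_{s_0}=q(x)+o(1)$.

Since $N_te^{-\beta D}\to0$, Corollary 3.5 gives $u_t(i,\sigma)=\mathbf 1_{i=x}+o(1)$ for $i\in S^*$. With (4.2), this yields $\Phi_t=\mu_t(x)+o(1)$.

**Step 4: the comparison error.** It remains to prove $\Phi_t-\Phi_{s_0}\to0$. On a run $[a,b)$ with index $\sigma$ and actual transition matrix $P'$, write
$$\psi_s=u_s(\cdot,1-\sigma)-u_s(\cdot,\sigma),\qquad w_s=u_s(\cdot,\sigma)+\psi_s/L.$$
Then $u_s(\cdot,\sigma)=P_\sigma w_{s+1}$, and telescoping gives
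$$\Phi_b-\Phi_a=\sum_{s=a}^{b-1}\mu_s(P'-P_\sigma)w_{s+1}
+\Big(\mu_b-\frac1L\sum_{s=a+1}^b\mu_s\Big)\psi_b
+\frac1L\sum_{s=a+1}^b\mu_s(\psi_b-\psi_s).$$
We bound the three terms in turn.

- The rows of $P'-P_\sigma$ sum to zero, and its off-diagonal entries are $O(e^{-\delta\beta})$ times those of $P_\sigma$. By (4.2), (4.4) and (4.6), the first term is $O(e^{-\delta\beta/2}\beta L/N_b)$.
- By (4.3), (4.5) and (4.6), the second term obeys the same bound.
- By (4.2), (4.5) and (4.6), the third term is $O(e^{\delta\beta/2}\beta^2L^2/N_b^2)$.

Over the runs in $[s_0,t)$, the values $N_b$ are at least $L/2$ apart and lie between $Le^{\delta\beta}$ and $e^{C\beta}$. Thus
$$\sum L/N_b\le C\beta,\qquad\sum L^2/N_b^2\le Ce^{-\delta\beta}.$$
It follows that $|\Phi_t-\Phi_{s_0}|\le C\beta^2e^{-\delta\beta/2}\to0$. Therefore $\mu_t(x)\to q(x)$ for each $x\in S^*$. □

Propositions 4.1, 4.4 and 4.5 combine to give the result of this chapter.

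**Theorem 4.6.** *Let a finite landscape satisfy (WR) and $0<D<\Delta$. Let two proposal matrices on $G$ with positive diagonals alternate in runs of length $\lceil t^\alpha\rceil$, where $t$ is the starting time of the run.*

*(a) If $D/\Delta<\alpha<\Delta/D$, some pair admits no strongly ergodic cooling schedule.*

*(b) If $0<\alpha<D/\Delta$ or $\alpha>\Delta/D$, every pair admits one, with limit supported on $S^*$.*

# Chapter 5. Conclusions and Future Studies

## 5.1 Results obtained

The existence theorem of [1] extends beyond a unique optimum to exactly the landscapes with $D=\Delta>0$. On these landscapes, a schedule must in general depend on future proposals, and the time it needs to forget cannot be bounded in advance. When $0<D<\Delta$, the exponents $D/\Delta$ and $\Delta/D$ delimit the rates of alternation that can defeat every schedule.

## 5.2 Limitations and further study

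Our negative results concern strong ergodicity. By Proposition 3.4, slow logarithmic cooling still makes $\Pr(X_t\in S^*)$ tend to one in all the examples.

We have not decided the two endpoints in Theorem 4.6, or whether its positive-diagonal assumption is needed. All our schedules are monotone, and Proposition 3.8 uses this. The corresponding classification for schedules that allow reheating remains open.

# Appendix A. Proof of Proposition 4.2

For real $z>0$, the series $(z+Q)^{-1}=\sum_{k\ge0}(1+z)^{-k-1}P^k$ gives $\|(z+Q)^{-1}\|\le1/z$.

Write $(z+Q)^{-1}=B(z)/\det(z+Q)$, where $B$ is a matrix polynomial of degree less than $n$. On the annulus $r/2\le|z|\le2r$, each factor $|z+\omega|$ of the determinant is within constant factors of $\max(r,|\omega|)$. So $|\det(z+Q)|$ varies there by a bounded factor.

Lagrange interpolation of $B$ at $n$ equally spaced points of $[r,2r]$ now gives $\|(z+Q)^{-1}\|\le C/r$ on $|z|=r$. Cauchy's formula yields $\|\Pi\|\le C$ and $\|Q\Pi\|\le Cr$.

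For the last bound we use the theorem of Dmitriev and Dynkin [13]. It states that if $1-\omega$ is an eigenvalue of an $n\times n$ stochastic matrix, with $n\ge2$, then
$$\operatorname{Re}\omega\ge|\omega|\sin(\pi/n).$$
The diagonal assumption gives $|\omega-(1-a)|\le1-a$. Hence
$$|1-\omega|^2\le1-2a\operatorname{Re}\omega\le1-2a|\omega|\sin(\pi/n).$$

If $r>2$, then $\Pi=I$ and there is nothing left to prove. Otherwise, $W=P^{\lfloor s/n\rfloor}(I-\Pi)$ has bounded norm and spectral radius at most $Ce^{-rs/C}$. The Cayley–Hamilton theorem gives $\|W^n\|\le Ce^{-rs/C}$. Finally, $\|P^s(I-\Pi)\|\le\|W^n\|$. □
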